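\documentclass{autart}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par{\em Proof: }}{\hfill$\square$\par}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Cp}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{An exact graph condition for planar port-Hamiltonian formation tracking with heterogeneous sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers port-Hamiltonian point masses in the plane. Each agent senses the relative positions and velocities of its neighbors, and only some agents carry a compass. We determine exactly which sensing graphs allow some generic formation to be stabilized by a memoryless, distributed and globally passive feedback. If at least two agents have a compass, join them to one extra vertex. The condition is that every partition of the edges of the resulting $n$-vertex graph into two or more classes, touching $n_1,\dots,n_k$ vertices, satisfies $\sum_a(3n_a-4)>3n-4$. It can be tested in polynomial time. If it fails, no such feedback stabilizes any generic formation, even locally. If it holds, a nonempty open set of formations can be tracked. Convergence is global and exponential with at least two compasses, and almost global otherwise; collisions are not excluded. We also obtain the least number of links for every number of compasses, and a linear matrix inequality that decides whether a prescribed generic formation can be made a nondegenerate energy minimum.
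\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

A formation controller has to produce a global shape from local measurements, and the first design question is which pairs of agents must sense each other. The answer depends on what the agents know about their orientation. With a common orientation, displacements can be prescribed and a connected graph suffices. Without one, it is customary to prescribe distances or angles on a rigid graph, which in the plane has at least $2N-3$ edges for $N$ agents \cite{oh}.

Passivity is a natural requirement on such controllers, because it is preserved under interconnection with passive agents \cite{arcak}. Li, Sun, van der Schaft and Scherpen \cite{li} placed displacement, distance, bearing and angle constraints in one port-Hamiltonian (pH) framework of virtual springs and dampers. For heterogeneous constraints they obtain local convergence on triangulated graphs under a rank assumption, and they leave the underlying rigidity conditions for future research. Their work raises a question that does not refer to any list of constraints: \emph{on which heterogeneous networks does a passive formation controller exist at all?}

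Several results bear on this question. Sakurama, Azuma and Sugie showed that distributed gradient laws come from sums of functions on cliques \cite{sas15}. Clique rigidity is the network condition for their designs with relative measurements, which use invariant clique functions \cite{sas19,sak}. Signed areas of triangles have been added to rigid formations to remove flip ambiguities \cite{area}. Complex Laplacians give global convergence up to similarity on sparse graphs \cite{lin}, but they are in general not Hermitian, and the feedback is then not passive. Fathian et al.\ \cite{fathian} compute Hermitian gains by semidefinite programming and assume universal rigidity to ensure feasibility. Zhao, Wu and Garc\'ia de Marina \cite{zhao} recently obtained almost global convergence on any connected graph, using internal phases and communication. To our knowledge, the literature contains no necessary and sufficient graph condition for the whole class of memoryless passive laws, with or without compasses.

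The objective of this paper is to give that condition in the plane. Two forces that are not springs or dampers enter it. A vector in the kernel of the incidence matrix, which is the obstacle in the analyses of \cite{arcak,li}, generates a pressure inside the cycles of the graph. Also, compass agents can apply constant forces, even if they do not sense each other. A compass turns out to act as a link to one virtual agent at infinity. Our contributions are the following.
\begin{itemize}
\item We define \emph{braced} graphs by a partition inequality. Some generic formation can be stabilized by a passive law if and only if the sensing graph, extended by the virtual agent, is braced. In that case an open set of formations can be stabilized globally or almost globally (Theorems~\ref{t:no} and~\ref{t:main}).
\item The condition is decidable in polynomial time. The least number of links is $\lceil 3(N-1)/2\rceil$ with at most one compass, and $\max\{N-1,\lceil 3N/2\rceil-k\}$ with $k\ge2$ compasses (Theorem~\ref{t:links}).
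\item For a prescribed generic formation, a linear matrix inequality decides whether it can be made a nondegenerate energy minimum. On a braced network with at most one internal degree of freedom, this is possible for every generic formation (Theorem~\ref{t:lmi}).
\end{itemize}
For general braced networks, ``some generic formation'' cannot be replaced by ``every generic formation'', as a four-agent example shows.

The core of the proof is the construction of a positive semidefinite Hermitian stress of maximal rank on every braced graph. This is a Hermitian counterpart of the combined theorems of Jackson and Jord\'an \cite{jj} and of Connelly, Gortler and Theran \cite{cgt} on real stresses. The use of such a stress as an energy goes back to Connelly \cite{connelly}.

Section 2 contains the preliminaries. Sections 3 and 4 treat networks that are not braced and networks that are braced, respectively. Section 5 concerns network design. Examples are given in Section 6 and conclusions in Section 7.

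\section{PRELIMINARIES}

\subsection{Port-Hamiltonian agents}

We identify $\R^2$ with $\C$. The symbol $\dagger$ denotes the conjugate transpose, $\langle u,w\rangle=\re u^\dagger w$, and $\det(a,b)=\operatorname{Im}\bar ab$. Gradients are real gradients. A configuration is \emph{generic} if its real coordinates are algebraically independent over $\mathbb Q$. Almost all configurations are generic.

The sensing graph $\G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $N\ge3$ vertices. For an edge $ij$ we write $z_{ij}=q_j-q_i$. As in \cite{li}, the agents obey
\[
\dot q=M^{-1}p,\qquad \dot p=-D^rM^{-1}p+u,
\]
where $M$ is the mass matrix. Let $v^*$ be the desired velocity and $w=M^{-1}p-\one v^*$. The input is the sum of the internal feedback $D^r\one v^*-D^tw$ and an external feedback $F$. Writing $q$ from now on for $q-t\one v^*$, we obtain
\begin{equation}\label{e:cl}
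\dot q=w,\qquad M\dot w=-Dw+F(q,w).
\end{equation}
The constant matrix $D=D^r+D^t$ is assumed symmetric and positive definite. If $D^r=0$, this holds with dampers on the edges and a single agent that knows $v^*$.

\subsection{Admissible feedback}

Let $\Cp\subseteq\mathcal V$ be the set of agents with a compass. The frames of the other agents are right-handed but have unknown orientations. Let $\Omega\subset\C^N$ be the connected set of configurations with distinct points.

\begin{definition}
A smooth map $F:\Omega\times\C^N\to\C^N$ is \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(A1)] $F_i$ depends only on $q_j-q_i$ and $w_j-w_i$ for the neighbors $j$ of $i$.
\item[(A2)] $F_i(e^{\ii\varphi}q,e^{\ii\varphi}w)=e^{\ii\varphi}F_i(q,w)$ for all $\varphi$ and all $i\notin\Cp$.
\item[(A3)] There is a smooth Hamiltonian $H:\Omega\to\R$, bounded below, with $\langle\nabla H(q),w\rangle\le-\langle F(q,w),w\rangle$ for all $q,w$.
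\end{itemize}
\end{definition}

The springs and dampers of \cite{li} are admissible when displacement and bearing constraints join compass agents and angle constraints lie in triangles.

The target set $\T$ of a formation $q^*\in\Omega$ consists of its translates if $|\Cp|\ge2$, and of its translated and rotated copies if $|\Cp|\le1$. The proof of Lemma~\ref{l:form} shows that one compass cannot fix the orientation. Put $\tau=\dim\T\in\{2,3\}$. We say that $F$ \emph{stabilizes} $q^*$ if $\T\times\{0\}$ is a locally asymptotically stable set of equilibria of \eqref{e:cl}.

The \emph{extended graph} $\hat\G$ is $\G$ if $|\Cp|\le1$. Otherwise it is $\G$ with a new vertex $0$ joined to all of $\Cp$.

\subsection{Braced graphs}

Consider a finite indexed family $\B$ of sets, called \emph{bodies}, each with at least two vertices. Let $V(\B)$ be their union, and let $\G(\B)$ be the union of the complete graphs on the bodies. Define
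\[
f(\B)=3|V(\B)|-4,\qquad \epsilon(\B)=\sum_{b\in\B}(3|b|-4)-f(\B).
\]
Subfamilies and partition classes are always nonempty.

\begin{definition}
The family $\B$ is \emph{braced} if
\begin{equation}\label{e:braced}
f(\B_1)+\dots+f(\B_k)>f(\B)
\end{equation}
for every partition of $\B$ into $k\ge2$ classes. A connected graph is braced if its family of edges is braced.
\end{definition}

To \emph{merge} a subfamily $\F$ means to replace it by the single body $V(\F)$. The result is denoted by $\B/\F$.

\begin{lemma}\label{l:merge}
(i) A subfamily that is minimal subject to $\epsilon>0$ is braced and has at least two bodies.
(ii) If $\B$ is braced, so is $\B/\F$.
(iii) If $\F$ and $\B/\F$ are braced, so is $\B$.
\end{lemma}

\begin{proof}
(i) A single body has $\epsilon=0$. If a minimal $\F$ is split into proper subfamilies $\F_a$, then $\sum_af(\F_a)-f(\F)=\epsilon(\F)-\sum_a\epsilon(\F_a)>0$.

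(ii) Partitions of $\B/\F$ lift to $\B$ with the same values of $f$.

(iii) Take a partition of $\B$, and let $\B_1,\dots,\B_j$ be the classes that meet $\F$. If $j=1$, it comes from a partition of $\B/\F$. Let $j\ge2$. The function $f$ is submodular on pairs of subfamilies with a common body. Adding $\B_1,\dots,\B_j$ to $\F$ in turn gives
\[
f(\F)+\sum_{a\le j}f(\B_a)\ge f\Big(\bigcup_{a\le j}\B_a\Big)+\sum_{a\le j}f(\B_a\cap\F).
\]
The last sum exceeds $f(\F)$. So uniting these classes strictly decreases the left side of \eqref{e:braced}. The new partition comes from $\B/\F$, and its sum is at least $f(\B)$.
\end{proof}

\subsection{Stresses}

Consider any graph with $n\ge2$ vertices and $m$ edges. A matrix is \emph{supported} on it if its off-diagonal entries vanish outside the edges. Let $X\in\C^{n\times2}$ have pairwise independent rows. A \emph{stress} is a supported Hermitian matrix $L$ with $LX=0$. The stresses form a real vector space $S$.

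The map $L\mapsto LX$ sends the supported Hermitian matrices, of real dimension $n+2m$, into $\{Y:X^\dagger Y\text{ is Hermitian}\}$, of real dimension $4n-4$. Hence
\begin{equation}\label{e:dim}
\dim S\ge2m-3n+4.
\end{equation}
We call $X$ \emph{area rigid} for the graph if equality holds, that is, if the map is onto. We call it \emph{taut} if, in addition, there is a positive semidefinite stress of rank $n-2$.

These notions are unchanged when $X$ is replaced by $\Delta XA$, with $\Delta$ diagonal and both $\Delta$ and $A$ invertible. In this way $X$ can be brought to the form $(\one,q)$ with distinct $q_i$, and we then speak of the configuration $q$.

\begin{lemma}\label{l:open}
Tautness is an open condition on $X$. If a graph has a taut configuration, then every generic configuration is area rigid and has a stress of rank $n-2$.
\end{lemma}

\begin{proof}
Surjectivity of $L\mapsto LX$ is an open condition, and where it holds $S$ varies continuously. Positive definiteness on the orthogonal complement of the columns of $X$ is open too. This proves the first claim, and shows that some generic configuration is taut.

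The coordinates of any two generic configurations generate isomorphic fields. The isomorphism preserves $\dim S$. It also preserves the nonvanishing of a minor of a general linear combination of basis elements of $S$.
\end{proof}

A supported Hermitian matrix with $L\one=0$ has off-diagonal entries $L_{ij}=-\omega_{ij}-\frac{\ii}{2}c_{ij}$. Here $\omega$ is real and symmetric, and $c$ is a real \emph{circulation}: $c_{ij}=-c_{ji}$ and $(\operatorname{div}c)_i:=\sum_jc_{ij}=0$. Summing once over each edge, we have
\begin{equation}\label{e:area}
q^\dagger Lq=\sum_{ij}\omega_{ij}|z_{ij}|^2+A_c(q),\quad
A_c(q):=\sum_{ij}c_{ij}\det(q_i,q_j).
\end{equation}
Thus $A_c$ is a linear combination of the signed areas of cycles.

For the sensing network, let $\mathcal S(q^*)$ be the space of Hermitian $L$ supported on $\G$ such that
\[
L\one=0,\qquad (Lq^*)_i=0\quad\text{for } i\notin\Cp.
\]
If $|\Cp|\le1$, then $Lq^*=0$ because its entries sum to zero. So $\mathcal S(q^*)$ is the stress space of $\hat\G$ at $\hat X=(\one,q^*)$. If $|\Cp|\ge2$, let $\hat X$ have the rows $(1,q_i^*)$ and, for vertex $0$, the row $(0,1)$. The stresses of $\hat\G$ at $\hat X$ are then exactly the matrices $\hat L$ of the forms
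\begin{equation}\label{e:cone}
(y,y_0)\mapsto(y-y_0q^*)^\dagger L(y-y_0q^*),\qquad L\in\mathcal S(q^*).
\end{equation}
This correspondence preserves rank and semidefiniteness.

\section{NETWORKS THAT ARE NOT BRACED}

\subsection{The form of the Hamiltonian}

Let $\ell(q)$ list the squared lengths $|z_{ij}|^2$ of all edges and the displacements $z_{ij}$ of the edges inside $\Cp$. The next lemma describes all admissible Hamiltonians. Its clique decomposition is the M\"obius inversion familiar from the Hammersley--Clifford theorem; see also \cite{sas15}.

\begin{lemma}\label{l:form}
Let $F$ be admissible, let $q^*$ be generic, and let $F(q^*,0)=0$. Then $F(q,0)=-\nabla H(q)$, and near $q^*$
\begin{equation}\label{e:form}
H(q)=(q-q^*)^\dagger L(q-q^*)+\Phi(\ell(q)),
\end{equation}
where $L\in\mathcal S(q^*)$ and $\Phi$ is smooth with $d\Phi(\ell(q^*))=0$.
\end{lemma}

\begin{proof}
Replace $w$ by $tw$ in (A3) and let $t\to0$ from both sides. This gives $F(q,0)=-\nabla H$. By (A1), $\nabla H$ is translation invariant. The derivative of $H$ along a translation therefore has zero gradient. It vanishes at $q^*$, so $H$ is translation invariant.

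\emph{Step 1: compass terms.} Let $\bar H(q)$ be the average of $H(e^{\ii\varphi}q)$ over $\varphi$. Then $\bar H$ is invariant under translations and rotations, and $\nabla_i\bar H$ depends only on agent $i$ and its neighbors. By (A2), $\nabla_i(H-\bar H)=0$ for $i\notin\Cp$. Mixed derivatives between nonadjacent agents vanish. Hence, near $q^*$, $H-\bar H$ is a sum of functions, one for each component of the graph induced on $\Cp$.

The derivatives of these functions along a translation involve disjoint variables and sum to zero, so they are constant. After subtracting a linear term, each function depends only on the displacements in its component. Thus $H-\bar H$ is locally a function of $\ell$ plus a real linear function of the $q_i$, $i\in\Cp$.

\emph{Step 2: cliques.} Choose an open disc $\mathbb D$ about the origin that contains all $q_i^*$, and distinct points $o_1,\dots,o_N$ outside it. On $\Omega\cap\mathbb D^N$ we have $\bar H=\sum_{I\subseteq\mathcal V}h_I$, where
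\[
h_I(q_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\bar H(q_J,o_{\mathcal V\setminus J}).
\]
Suppose $i,j\in I$ are distinct and nonadjacent. Move agent $i$ from $o_i$ to $q_i$ along a path that avoids all the other points $q_k,o_k$. The change of $\bar H$ is the integral of $\nabla_i\bar H$, and it is the same whether agent $j$ is at $q_j$ or at $o_j$. So $h_I=0$ unless $I$ is a clique.

Divide $\mathcal E$ into the smallest classes $\mathcal E_a$ such that each triangle lies in one class. Each class is a connected graph on a vertex set $V_a$. Group the $h_I$ by classes, assigning those with $|I|\le1$ to any class containing $I$, and average over rotations. This gives $\bar H=\sum_aH_a$, where $H_a$ is a rotation invariant function of distinct points $q_i\in\mathbb D$, $i\in V_a$. For $i\ne j$, the mixed derivative $\nabla_i\nabla_jH_a$ equals $\nabla_i\nabla_j\bar H$ if $ij\in\mathcal E_a$, and is zero otherwise. In both cases it is translation invariant.

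\emph{Step 3: areas.} It follows that $\sum_i\nabla_iH_a$ has no mixed derivatives. With $q_i$ fixed, the other points range over a connected set, so its derivative in $q_i$ is a function of $q_i$ alone. Integrating on the disc gives
\[
\sum_i\nabla_iH_a=\sum_{i\in V_a}g_i(q_i),
\]
with smooth vector fields $g_i$ on $\mathbb D$. Since translations commute, $\sum_i\operatorname{curl}g_i(q_i)=0$. The curls are therefore constants with sum zero.

For any antisymmetric $c$ we have $\sum_i\nabla_iA_c=\sum_i(\operatorname{div}c)_i\,\ii q_i$, and the field $\ii q_i$ has curl $2$. Choose $c_a$ on the connected graph $\mathcal E_a$ with $2(\operatorname{div}c_a)_i=\operatorname{curl}g_i$. The remaining fields are gradients on $\mathbb D$, so
\[
H_a=\tilde H_a+A_{c_a}+\sum_{i\in V_a}\psi_{ai}(q_i),\qquad \sum_i\nabla_i\tilde H_a=0.
\]
Averaging again, we may take $\tilde H_a$ and $\psi_{ai}$ rotation invariant. Put $c=\sum_ac_a$ and $\psi_i=\sum_a\psi_{ai}$. As $\bar H$ is translation invariant, each field $(\operatorname{div}c)_i\,\ii q_i+\nabla\psi_i(q_i)$ is constant. It vanishes at the origin. Its tangential and radial parts then show that $c$ is a circulation and that $\psi_i$ is constant.

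\emph{Step 4: conclusion.} Near $q^*$ no three points are collinear. A velocity in $\ker d\ell(q)$ is thus an infinitesimal rigid motion on each $V_a$, and it preserves $\bar H-A_c$ to first order. The map $\ell$ has constant rank near the generic point $q^*$, so $\bar H-A_c$ is locally a smooth function of $\ell$.

Combine this with Step 1, split off the part that is linear in $\ell$, and use \eqref{e:area}. We obtain $H=q^\dagger Lq+2\re g^\dagger q+\Phi(\ell)$, with $g$ supported on $\Cp$ and $d\Phi(\ell(q^*))=0$. Finally, $\nabla H(q^*)=0$ gives $g=-Lq^*$. This is \eqref{e:form}, after a constant is added to $\Phi$.
\end{proof}

\subsection{The obstruction}

We obtain the following theorem.

\begin{theorem}\label{t:no}
Suppose that $\hat\G$ is not braced. Let $q^*$ be generic, and let $F$ be admissible with $F(q^*,0)=0$. Then \eqref{e:cl} has equilibria outside $\T\times\{0\}$ arbitrarily close to $(q^*,0)$. In particular, no admissible feedback stabilizes a generic formation.
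\end{theorem}

\begin{proof}
We construct a polynomial map $\Psi$ with rational coefficients such that $\operatorname{rank}d\Psi(q^*)<2N-\tau$ and $dH$ vanishes on $\ker d\Psi$ near $q^*$. This suffices. Indeed, $\Psi$ has constant rank near $q^*$, so in suitable coordinates it is a projection and $H$ does not depend on the fiber coordinates. The whole local fiber through $q^*$ then consists of critical points, and its dimension exceeds $\tau$.

Let $\hat\G$ have $n$ vertices and $m$ edges. There are two cases.

\textbf{$\hat X$ is not area rigid.} Let $\Psi$ list the squared edge lengths, the functions $A_c$ for an integer basis of circulations, and the positions of the compass agents relative to one of them. By \eqref{e:area} and \eqref{e:form}, $H$ is a function of $\Psi$. The map has $2|\mathcal E|-N+1+2\max\{|\Cp|-1,0\}$ real components. The linear relations among their differentials at $q^*$ correspond to the elements of $\mathcal S(q^*)$. Subtracting $\dim\mathcal S(q^*)>2m-3n+4$, we find that the rank is less than $2N-3$ if $|\Cp|\le1$, and less than $2N-2$ if $|\Cp|\ge2$.

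\textbf{$\hat X$ is area rigid.} Take a partition of the edges of $\hat\G$ into $k\ge2$ classes, with vertex sets $V_a$, such that $\sum_a(3|V_a|-4)\le3n-4$. A diagonal stress is zero, so the stress spaces of the classes are independent. By \eqref{e:dim}, their dimensions sum to at least $2m-3n+4$. Hence every stress of $\hat\G$ is a sum of stresses of the classes.

A triangle has a nonzero stress by \eqref{e:dim}. A forest has none, as the equation at a leaf shows. So each triangle lies in one class. In particular, an edge inside $\Cp$ lies in a class that contains vertex $0$.

Let $\Psi$ list all squared distances within $V_a$ when $0\notin V_a$, and all displacements within $V_a\setminus\{0\}$ when $0\in V_a$. Near $q^*$, a velocity in $\ker d\Psi$ is a rigid motion on each class of the first kind and a translation on each class of the second kind. It preserves $\ell$. It also preserves the quadratic term of \eqref{e:form}, by the decomposition of the stress $L$ or $\hat L$; in the latter case put $(y,y_0)=(q,1)$ in \eqref{e:cone}.

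If $k_0$ classes contain vertex $0$, the rank of $\Psi$ is at most
\begin{align*}
\sum_a(2|V_a|-3)-k_0&=\tfrac23\sum_a(3|V_a|-4)-\tfrac k3-k_0\\
&<2n-3-k_0.
\end{align*}
Either $n=N$ and $k_0=0$, or $n=N+1$ and $k_0\ge1$. In both cases the right side is at most $2N-\tau$.
\end{proof}

\section{BRACED NETWORKS}

We now show that every braced graph has a taut configuration. The proof is an induction on the number of bodies. Its alternative between merging a subfamily and removing a body of low degree follows the pattern used for body-hinge frameworks in \cite{kt}.

\subsection{Reduction of a family}

A vertex is a \emph{joint} if it lies in at least two bodies. Otherwise it is \emph{private}.

\begin{lemma}\label{l:red}
A family with at least two bodies contains one of the following:
\begin{itemize}
\item[(R1)] a body with at most one joint;
\item[(R2)] two bodies with at least two common vertices;
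\item[(R3)] a body $\beta$ with exactly two joints $x,a$, such that $x$ lies in exactly one other body $b$, and $a\notin b$;
\item[(R4)] a braced proper subfamily with at least two bodies.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (R1)--(R3) fail. Then $|\B|\ge3$. Let $J$ be the number of joints, and let $k_b\ge2$ be the number of joints of $b$. Private vertices cancel in $\epsilon$, so
\[
\epsilon(\B)=\sum_b(3k_b-4)-3J+4.
\]
Delete a body with the least value $k$ of $k_b$. The remaining family $\B'$ has $\epsilon(\B')=\epsilon(\B)-(3k-4)$.

If $k\ge3$, then $2J\le\sum_bk_b$ gives $\epsilon(\B')\ge(|\B|-2)(3k/2-4)>0$.

If $k=2$, let each body give $3-4/k_b\ge1$ to each of its joints. A joint in three or more bodies receives at least $3$. If a joint lies in exactly two bodies, both have $k_b\ge3$, since (R2) and (R3) fail. It then receives at least $10/3$. Thus $\epsilon(\B)\ge4$ and $\epsilon(\B')\ge2$.

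In both cases Lemma~\ref{l:merge}(i), applied within $\B'$, gives (R4).
\end{proof}

\subsection{Area rigidity}

Lift distinct points $q_i$ to the points $P_i=(q_i,|q_i|^2)\in\R^3$ of a paraboloid. A \emph{motion} assigns vectors $W_i\in\R^3$ to the vertices so that $W_j-W_i\in\R(P_j-P_i)$ on every edge. Let $\mu$ be the dimension of the space of motions. The motions $W_i=s+\theta P_i$, with $s\in\R^3$ and $\theta\in\R$, show that $\mu\ge4$.

\begin{lemma}\label{l:lift}
For every graph and every configuration with distinct points, $\dim S=2m-3n+\mu$. Thus area rigidity is equivalent to $\mu=4$.
\end{lemma}

\begin{proof}
Both sides are additive over components, so let the graph be connected. The pairs $(\omega,c)$ form a space of dimension $2m-n+1$. The space $S$ is the kernel of the map that sends $(\omega,c)$ to the gradient of \eqref{e:area} at $q$. A velocity $v$ is orthogonal to the image if and only if it preserves all lengths and all $A_c$ to first order.

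The first requirement says that $v_j-v_i=\ii\theta_{ij}z_{ij}$ with $\theta_{ij}$ real. For a circulation $c$ we then have
\begin{align*}
dA_c(q)v&=\sum_{ij}c_{ij}\det(q_i+q_j,v_j-v_i)\\
&=\sum_{ij}c_{ij}\theta_{ij}(|q_j|^2-|q_i|^2).
\end{align*}
So the second requirement says that $\theta_{ij}(|q_j|^2-|q_i|^2)=t_j-t_i$ for some real $t$, unique up to a constant. Together they say that $W_i=(-\ii v_i,t_i)$ is a motion. The image therefore has dimension $2n-(\mu-1)$, and the formula follows.
\end{proof}

Motions are the parallel redrawings of a framework in space. Their dimension is known for generic points of $\R^3$ \cite{whiteley}, but our points lie on a quadric and need a separate argument. No three of them are collinear. Hence a motion of $\G(\B)$ has the form $W_i=s_b+\theta_bP_i$ on each body $b$. For a partition $\Pi=\{\B_1,\dots,\B_k\}$, with $k\ge1$, put
\[
\delta(\Pi)=3|V(\B)|-\sum_af(\B_a).
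\]

\begin{lemma}\label{l:rank}
At a generic configuration, $\mu(\B)\le\delta(\Pi)$ for some partition $\Pi$. In particular, $\mu(\B)=4$ if $\B$ is braced.
\end{lemma}

\begin{proof}
We use induction on $|\B|$. One body has $\mu=\delta=4$. Otherwise we apply Lemma~\ref{l:red}.

In case (R1), adding a body with $j\le1$ joints increases $\mu$ by $4-3j$. Adding it as a class of its own increases $\delta$ by the same amount.

In cases (R2) and (R4), merging the bodies does not change the motions. For (R4) this uses the induction hypothesis. A partition of the merged family lifts with the same $\delta$.

In case (R3), associate with a motion of $\B-\beta$ the vector
\begin{equation}\label{e:gap}
\eta=W_a-s_b-\theta_bP_a,
\end{equation}
and let $\Lambda\subseteq\R^3$ be the space of these vectors. It does not depend on $q_x$, because $x$ is private in $\B-\beta$. The motion extends to $\B/\{\beta,b\}$ if and only if $\eta=0$. It extends to $\B$ if and only if $\eta\in\R(P_a-P_x)$. The extensions are unique.

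If $\Lambda=\R^3$, then $\mu(\B)=\mu(\B-\beta)-2$, and adding the class $\{\beta\}$ also lowers $\delta$ by $2$. Otherwise $P_a-P_x\notin\Lambda$, since $q_x$ is generic over the other points and the paraboloid lies in no plane. Then $\mu(\B)=\mu(\B/\{\beta,b\})$, and we lift a partition.
\end{proof}

\subsection{Positive semidefinite stresses}

We quote a theorem of Lov\'asz, Saks and Schrijver \cite{lss}. \emph{If a graph on $n\ge3$ vertices is 2-connected, there are vectors $u_1,\dots,u_n\in\R^{n-2}$, any $n-2$ of them independent, with $u_i^Tu_j=0$ for all distinct nonadjacent $i,j$.} The next lemma adapts the way this theorem is used for real stresses in \cite{cgt,gps}.

\begin{lemma}\label{l:lss}
If a graph on $n\ge3$ vertices has an area rigid configuration with a stress of rank $n-2$, then it has a taut configuration.
\end{lemma}

\begin{proof}
The graph is 2-connected, since otherwise one side of a cut could be scaled separately, contrary to $\mu=4$. Let $\mathcal U$ be the set of pairs $(U,U')$ of complex $(n-2)\times n$ matrices such that any $n-2$ columns of either matrix are independent, and $(u_i')^Tu_j=0$ for all distinct nonadjacent $i,j$.

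Choose the pairs of columns in order. Each vertex has at most $n-3$ non-neighbors, so the equations for its columns are linear of constant rank. Each stage is therefore a Zariski open subset of a vector bundle over the preceding stage. Hence $\mathcal U$ is a smooth irreducible variety.

The antiholomorphic involution $(U,U')\mapsto(\overline{U'},\overline U)$ preserves $\mathcal U$, and it has a fixed point by \cite{lss}. Its fixed set is a totally real submanifold of half the real dimension. It therefore meets every nonempty Zariski open subset of $\mathcal U$.

Let $s(U,U')$ be the complex dimension of the space of square matrices $A$ for which $(U')^TAU$ is supported on the graph. The set where $s\le2m-3n+4$ is Zariski open. Suppose that $(U')^TU$ is Hermitian, with kernel spanned by the columns of $X$. The matrices $(U')^TAU$ are then exactly the $Z$ with $ZX=0$ and $X^\dagger Z=0$. So $s(U,U')$ is the real dimension of the stress space at $X$.

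Factor the given stress as $(U')^TU$. The kernels of $U$ and $U'$ are $\spn(\one,q)$ and its conjugate. They contain no nonzero vector with two zero entries, so $(U,U')\in\mathcal U$. By area rigidity, the open set above is nonempty, and so it contains a fixed point $(U,\overline U)$. Then $U^\dagger U$ is supported, positive semidefinite and of rank $n-2$. A basis matrix $X$ of its kernel has pairwise independent rows, and equality holds in \eqref{e:dim}.
\end{proof}

\begin{proposition}\label{p:taut}
If $\B$ is braced, then $\G(\B)$ has a taut configuration.
\end{proposition}

\begin{proof}
We identify stresses with their Hermitian forms in a variable $y$. Given two vertices of a body and a point $q_x$, let $\hat y_x$ be the linear form in those two coordinates that takes the value $1$ at $y=\one$ and the value $q_x$ at $y=q$.

Private vertices may be added or deleted, as long as every body keeps two vertices. This changes neither bracedness nor $\mu$. When adding $x$, we add $|y_x-\hat y_x|^2$ to the semidefinite stress. When deleting $x$, we take the Schur complement of the diagonal entry at $x$. That entry is positive, because the $x$th unit vector is not in $\spn(\one,q)$. Both operations change entries only within the body, and both preserve semidefiniteness and corank $2$.

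We use induction on $|\B|$. For one body, take the orthogonal projection onto $\spn(\one,q)^\perp$. Case (R1) cannot occur, since separating that body from the others would violate \eqref{e:braced}. If $\B$ consists of two bodies as in (R2), add their two projections. If there are further bodies, such a pair is a braced proper subfamily. Two cases remain.

\textbf{Case (R4).} Let $\F$ be the subfamily and $Y=V(\F)$. By induction and Lemma~\ref{l:open}, there is a generic $q$ that is taut for $\B/\F$, with semidefinite stress $L'$ of corank $2$. For the same reasons, $q|_Y$ is area rigid for $\F$ and has a stress $L_\F$ of rank $|Y|-2$. Extended by zero, $L_\F$ has the kernel
\[
K=\{y:\ y|_Y\in\spn(\one,q|_Y)\}.
\]
Let $Z$ be the $Y\times Y$ block of $L'$, and let $X=(\one,q)$. By area rigidity of $\F$, there is a Hermitian $Z'$ supported on $\G(\F)$ with $Z'X=ZX$. Then $L''=L'-Z+Z'$ is a stress of $\G(\B)$, and it agrees with $L'$ on $K$. So $L''$ is positive definite on $K/\spn(\one,q)$.

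Consider the determinant of the form $L''+tL_\F$ on $\C^n/\spn(\one,q)$. Its coefficient of $t^{|Y|-2}$ is the product of the determinants of $L''$ on $K/\spn(\one,q)$ and of $L_\F$ on $\C^n/K$. This is nonzero, so some stress has rank $n-2$. By Lemmas~\ref{l:lift} and~\ref{l:rank}, $q$ is area rigid for $\B$. Lemma~\ref{l:lss} completes this case.

\textbf{Case (R3).} After adjusting private vertices, assume $\beta=\{x,a\}$ and $|b|\ge3$. Put $b'=b\setminus\{x\}$. Replace the pair $\beta,b$ by $b'$ to obtain $\B_0$, and by $b'\cup\{a\}$ to obtain $\B_1$. The family $\B_1$ is braced. Choose a generic taut configuration for it, with semidefinite stress $L$ of corank $2$. We shall place $x$ so that the single edge $ax$ replaces the edges from $a$ to $b'$.

Adding the class $\{\beta\}$ to a partition of $\B-\beta$ lowers $\delta$ by $2$. The result is at most $3$, since $\B$ is braced. Lemma~\ref{l:rank} thus gives $\mu(\B_0)\le5$. As $\mu(\B_1)=4$, the space $\Lambda$ of the vectors \eqref{e:gap} has dimension at most $1$.

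Choose numbers $\lambda_i$, $i\in b'$, with $\lambda_i=L_{ai}$ whenever $ai$ is not an edge of $\G(\B_0)$. Put
\[
\sigma=\sum_{i\in b'}\lambda_i,\qquad \nu=\sum_{i\in b'}\lambda_i(q_i-q_a).
\]
We can arrange that $\nu\ne0$. If some $ai$ is an edge of $\G(\B_0)$, then that $\lambda_i$ is free. Otherwise, add one edge $ai$ to $\G(\B_0)$. This lowers $\mu$ by at most $1$, so by Lemma~\ref{l:lift} it creates a stress with nonzero $(a,i)$ entry. Adding a small multiple of that stress to $L$ changes $\nu$ and keeps $L$ semidefinite of corank $2$.

Form $\hat y_a$ from two vertices of $b'$. Add $t|y_a-\hat y_a|^2$ to $L$, with $t>0$, and change each $\lambda_i$ by the same amount as $L_{ai}$. This lowers $\sigma$ by $t$ and leaves $\nu$ unchanged. The point
\[
q_x=q_a+\nu/\sigma
\]
therefore takes infinitely many values. A line meets the paraboloid at most twice. So we can choose $t$ such that $\sigma\ne0$, the point $q_x$ differs from all the others, and $P_a-P_x\notin\Lambda$. As in Lemma~\ref{l:rank}, it follows that $\mu(\B)=\mu(\B_1)=4$.

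The linear form $r(y)=\sigma y_x-\sum_{i\in b'}\lambda_iy_i$ vanishes at $\one$ and at $q$. Consider
\[
y^\dagger Ly+2\re\big(\overline{(y_a-\hat y_a)}\,r(y)\big)+\kappa|r(y)|^2.
\]
Its matrix annihilates $\one$ and $q$. Its $(a,i)$ entry is $L_{ai}-\lambda_i$ for $i\in b'$, and its other new entries lie in $b$ or on $ax$. It is thus a stress of $\G(\B)$. Use $r$ in place of $y_x$ as a coordinate. Since $y_a-\hat y_a$ vanishes on $\ker L$, the form is positive definite modulo $\spn(\one,q)$ for large $\kappa$. The configuration is therefore taut.
\end{proof}

\subsection{Formation tracking}

Let $L\in\mathcal S(q^*)$ be positive semidefinite of rank $n-2$, where $n$ is the number of vertices of $\hat\G$. Fix an edge, say $12$. We use the external feedback $F=-\nabla H$ with
\begin{equation}\label{e:H}
H(q)=\begin{cases}
(q-q^*)^\dagger L(q-q^*), & |\Cp|\ge2,\\
q^\dagger Lq+(|z_{12}|^2-|z_{12}^*|^2)^2, & |\Cp|\le1.
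\end{cases}
\end{equation}
The quadratic term contributes the force
\[
-2\sum_{j\ne i}L_{ij}(q_j-q_i)+2(Lq^*)_i
\]
on agent $i$. The constant term vanishes outside $\Cp$, so $F$ is admissible. It is polynomial, and \eqref{e:cl} is defined for all positions, including collisions. The main result is the following.

\begin{theorem}\label{t:main}
Consider the planar agents \eqref{e:cl} on a connected graph $\G$ with $N\ge3$ vertices and compass set $\Cp$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some admissible feedback stabilizes some generic formation.
\item[(b)] The extended graph $\hat\G$ is braced.
\item[(c)] Every $q^*$ in some nonempty open set is stabilized by a law \eqref{e:H}. If $|\Cp|\ge2$, then $\T\times\{0\}$ is globally exponentially stable. If $|\Cp|\le1$, it attracts almost every initial state.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (c) implies (a), because nonempty open sets contain generic points. Statement (a) implies (b) by Theorem~\ref{t:no}.

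Assume (b). By Proposition~\ref{p:taut}, $\hat\G$ has a taut configuration $\hat q$. Put $q^*=\hat q$ if $|\Cp|\le1$, and $q_i^*=1/(\hat q_i-\hat q_0)$ otherwise. Then $\hat X$ arises from $(\one,\hat q)$ by row scalings and column operations, so it is taut. By Lemma~\ref{l:open} and \eqref{e:cone}, the matrix $L$ in \eqref{e:H} exists for all formations near $q^*$.

We take positions modulo translations. The total energy $H+\frac12\langle w,Mw\rangle$ has time derivative $-\langle w,Dw\rangle$.

If $|\Cp|\ge2$, then $\ker L=\C\one$. The closed loop is linear in the errors, and its energy is a positive definite quadratic form. LaSalle's invariance principle gives asymptotic stability, and linearity makes it global and exponential.

If $|\Cp|\le1$, write $q=\zeta q^*+y$ modulo translations, with $\zeta\in\C$ and $y_1=y_2=0$. Then
\[
H=y^\dagger Ly+|z_{12}^*|^4(|\zeta|^2-1)^2,
\]
and the first term is positive definite in $y$. The energy is proper. The critical set of $H$ consists of the circle of minima $\{y=0,\ |\zeta|=1\}$, which is $\T$, and the point $y=0$, $\zeta=0$. By LaSalle's principle, $\T\times\{0\}$ is asymptotically stable, and every trajectory tends to it or to that point.

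At that point the Hessian $\nabla^2H$ has a negative eigenvalue. The symmetric matrix $\rho^2M+\rho D+\nabla^2H$ is positive definite for large $\rho$, so it is singular for some $\rho>0$. This $\rho$ is an unstable eigenvalue of the linearization. By the center-stable manifold theorem, the initial states attracted to the point have measure zero.
\end{proof}

\begin{remark}
It matters that (A3) holds on all of $\Omega$. Let $\G$ be 2-connected and $\Cp=\emptyset$. Take an $st$-numbering: $1N$ is an edge, and every other vertex has a lower and a higher neighbor. There is a circulation with $c_{ij}>0$ on all edges $i<j$ except $1N$. For a formation with $\re q_1^*<\dots<\re q_N^*$, consider
\[
\sum_{ij}c_{ij}\re\big(z_{ij}^*\log(z_{ij}/z_{ij}^*)\big)+\kappa|\ell(q)-\ell(q^*)|^2.
\]
This function is rotation invariant and critical at $q^*$, and its gradient satisfies (A1) and (A2). On a velocity with $v_j-v_i=\ii\theta_{ij}z_{ij}^*$ and $\theta_{1N}=0$, its Hessian is $\sum c_{ij}\theta_{ij}^2\re z_{ij}^*$. So it stabilizes $q^*$ for large $\kappa$. It is in general multivalued, however. An agent that circles a neighbor can then extract unlimited energy, and the law is not passive.
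\end{remark}

\section{NETWORK DESIGN}

\subsection{Testing the condition and counting links}

\begin{theorem}\label{t:links}
The conditions of Theorem~\ref{t:main} can be tested in deterministic polynomial time. For given $N\ge3$ and $|\Cp|$, the least number of edges of a connected graph $\G$ that satisfies them is
\[
\begin{cases}
\lceil 3(N-1)/2\rceil, & |\Cp|\le1,\\
\max\{N-1,\ \lceil 3N/2\rceil-|\Cp|\}, & |\Cp|\ge2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Start with the edges of $\hat\G$, and repeatedly merge a minimal subfamily with $\epsilon>0$. By Lemma~\ref{l:merge}, this does not change whether the family is braced. If one body remains, it is braced. If several remain, then $\epsilon\le0$, and the partition into single bodies violates \eqref{e:braced}.

Maximizing $\sum_{b\in\F}(3|b|-4)-3|V(\F)|$ over the subfamilies that contain a given body is a selection problem, which one minimum cut solves \cite{rhys}. So we can test whether a family has a subfamily with $\epsilon>0$. A minimal one is found by deleting bodies as long as this test succeeds.

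For the lower bound, the partition of $\hat\G$ into single edges gives $2m\ge3n-3$. Connectivity gives $|\mathcal E|\ge N-1$.

For the construction, call a graph \emph{critical} if $\epsilon=2m-3n+4=1$ and all proper edge sets have $\epsilon\le0$. Critical graphs are braced, and the triangle is critical. Replacing an edge $e$ by two paths of length two preserves criticality. To see this, note that discarding a lone edge of a new path does not lower $\epsilon$. An edge set containing both paths has the same $\epsilon$ as the corresponding set containing $e$. A set containing one path has $\epsilon$ smaller by one.

After $r$ replacements we have $n=2r+3$ and $m=3r+3$. Choosing each $e$ incident or not incident to a fixed vertex gives that vertex any degree from $2$ to $r+2$. For even $n$, add a vertex of degree two, adjacent or not to the fixed vertex. This preserves bracedness by Lemma~\ref{l:merge}, and so does adding an edge. Taking $n=N$ settles the case $|\Cp|\le1$. Taking $n=N+1$, with the fixed vertex as vertex $0$, settles $2\le|\Cp|\le\lceil N/2\rceil+1$. At the last value $\G$ is a tree, and further compasses only add edges at vertex $0$.
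\end{proof}

\subsection{A prescribed formation}

The next criterion is the analogue of prestress stability \cite{cw}. A minimum of $H$ along $\T$ is \emph{nondegenerate} if the kernel of the Hessian is the tangent space of $\T$. In that case $F=-\nabla H$ stabilizes $q^*$, by LaSalle's principle.

\begin{theorem}\label{t:lmi}
Let $q^*$ be generic. Some admissible feedback has a Hamiltonian with a nondegenerate minimum along $\T$ if and only if some $L\in\mathcal S(q^*)$ satisfies
\begin{equation}\label{e:lmi}
v^\dagger Lv>0\quad\text{for all } v\in\ker d\ell(q^*)\text{ not tangent to }\T.
\end{equation}
If $\hat\G$ is braced and generically $\dim\ker d\ell\le\tau+1$, then this holds for every generic $q^*$.
\end{theorem}

\begin{proof}
By \eqref{e:form}, the Hessian of $H$ on $\ker d\ell(q^*)$ is $2v^\dagger Lv$. This proves necessity. Conversely, take
\[
H=(q-q^*)^\dagger L(q-q^*)+\kappa|\ell(q)-\ell(q^*)|^2.
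\]
It is bounded below because $\G$ is connected, and $-\nabla H$ is admissible. Both $L$ and $d\ell(q^*)$ annihilate the tangent space of $\T$. By Finsler's lemma, the Hessian is positive definite modulo that space for large $\kappa$.

For the last claim, $L=0$ suffices if the kernel has dimension $\tau$. Otherwise it is a line modulo the tangent space of $\T$. As $L$ may be replaced by $-L$, we only need some $L\in\mathcal S(q^*)$ whose form is nonzero on that line. This holds at the generic formations in Theorem~\ref{t:main}(c). By the field isomorphism used in Lemma~\ref{l:open}, it holds at all generic formations.
\end{proof}

\section{Examples}

\textit{(1) Compasses on all agents.} If $\Cp=\mathcal V$, then $\hat\G$ is the cone over a connected graph. Merging its triangles one after another shows that it is braced. This recovers the connectivity condition for displacement-based formations in \cite{li}.

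\textit{(2) A heterogeneous star.} Let one agent without a compass sense three compass agents that do not sense each other. Then $\hat\G=K_{2,3}$, which is critical. At a generic formation, $\mathcal S(q^*)$ is spanned by the real Laplacian whose weights $\omega_j$ are the barycentric coordinates of the center in the triangle of the leaves.

If the center is inside that triangle, the weights are positive, and \eqref{e:H} gives global exponential tracking. If it is outside, the weights have both signs. The three edges can rotate independently, so every nonzero $L\in\mathcal S(q^*)$ is indefinite on $\ker d\ell(q^*)$. By \eqref{e:form}, either there are nearby states of lower energy, or $L=0$ and there are nearby equilibria outside $\T\times\{0\}$. Such a formation cannot be stabilized by any admissible law. The open set in Theorem~\ref{t:main}(c) is therefore not always dense.

\textit{(3) Two cubic graphs.} Let $\Cp=\emptyset$. The cube has $8$ vertices and $12$ edges, and it is not distance rigid. Deleting a vertex leaves a critical graph, so the cube is braced. By Laman's count it has one internal degree of freedom. Theorem~\ref{t:lmi} shows that every generic formation on it can be stabilized.

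The truncated tetrahedron has $12$ vertices and $18$ edges, and it is also cubic and 3-connected. Partition it into its four triangles and six other edges. Then $4\cdot5+6\cdot2=3\cdot12-4$, so \eqref{e:braced} fails. No generic formation on it can be stabilized.

\textit{(4) One sparse graph for all generic formations.} Let $\Cp=\emptyset$, and let $r$ copies of $K_{2,3}$ share one edge. Theorem~\ref{t:lmi} applies to each copy, and the sum of the resulting Hamiltonians has a nondegenerate minimum. This graph has $N=3r+2$ vertices and $(5N-7)/3$ edges, and every generic formation on it can be stabilized locally.

\section{Conclusions}

We have characterized the planar networks, with any placement of compasses, on which a memoryless passive law can stabilize some generic formation. The condition is a single partition inequality on the extended graph. Whenever such local stabilization is possible, polynomial Hamiltonians of degree at most four achieve global or almost global tracking on an open set of formations. Individual formations are covered by a matrix inequality. A combinatorial description of the graphs that serve all generic formations remains open. Collision avoidance, frames of mixed handedness and controllers with memory are also left for future work.

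\end{document}
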